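# VANISHING MIXED-SMOOTH DENSITIES: THE DIMENSION-FREE WASSERSTEIN EXPONENT AND A SQUARE-ROOT LAW FOR $s\ge1$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Densities of mixed smoothness $s$ on the $d$-torus can be learned in total variation with the dimension-free exponent $s/(2s+1)$. If they are bounded below, the same exponent is available in $W_2$. We determine what remains when they may vanish. For mixed Besov balls of sufficiently large radius, the best $W_r$ exponent valid in all dimensions is exactly $s/(r(2s+1))$, for every $s>0$ and $r\ge1$. Removing the floor therefore halves the dimension-free $W_2$ exponent. We also study the correction in finite dimension. Write the $r$-th power of the minimax risk as $n^{-(s+G)/(2s+1)}$. For $2\le r\le d/2$, the gain $G$ has order $\sqrt{r/d}$ when $s\ge1$ and order $r/d$ when $s<1/2$, with constants depending only on $s$. The main lower bound uses even powers of an additive function, which enclose many islands with only low-order interactions. The upper bound uses the fact that a density times a transport potential inherits part of the density's mixed smoothness. The exact exponent at fixed $d$, and the order of $G$ for $1/2\le s<1$, remain open.

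## 1 INTRODUCTION

Diffusion models are nearly minimax optimal over isotropic Besov classes (Oko et al., 2023), but the exponent for those classes tends to zero with the dimension. Dominating mixed smoothness avoids this (Ding et al., 2021). Anonymous (2026) proves that a sparse-grid diffusion estimator attains the total variation (TV) exponent
$$\nu:=\frac{s}{2s+1}$$
for $s>1/2$, and for smaller $s$ under a score condition. For $d\ge3$, that work also identifies the $W_1$ rate $n^{-(s+1/d)/(2s+1)}$ of direct density estimation. The extra $1/d$ records that misplaced mass travels only across one balanced cell.

That analysis assumes a floor $p\ge\underline p>0$ and leaves vanishing densities open. The TV and $W_1$ minimax exponents do not depend on the floor. For $W_r$ with $r>1$, however, the cost of correcting an error depends on the mass around it, because many short moves are cheaper than one jump across a gap. The question becomes geometric: *how many well-separated islands can a mixed-smooth density have, and how heavy can they be?*

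An isolated bump of width $h$ has height of order $h^{ds}$ when such bumps fill a region of the torus. This suggests that mixed smoothness $s$ behaves like isotropic smoothness $ds$, as it does in TV and $W_1$. We show that the lower bound obtained this way is far from sharp in high dimension. Islands can have height $h^{ms}$ with $m\ll d$, provided the density vanishes only to order $m$ between them. Balancing height against leakage gives $m\asymp\sqrt{rd}$. For $s\ge1$, an estimator shows that the resulting gain has the right order.

**Positioning.** The closest result without a floor is due to Niles-Weed & Berthet (2022). They showed that vanishing densities change isotropic $W_r$ rates, and the idea of forcing mass across a gap is theirs. Their lower bound transfers to the mixed class by inclusion. Bounds based on support geometry (Weed & Bach, 2019; Chakraborty et al., 2026) do not exploit mixed smoothness. The table gives the exponent $\alpha$ in $(\text{minimax }W_r\text{ risk})^r=n^{-\alpha+o(1)}$.

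| Reference | Setting | Exponent |
|---|---|---|
| Anonymous (2026) | floor, $r=1$, $d\ge3$ | $\alpha=\nu+\frac1{(2s+1)d}$ |
| Niles-Weed & Berthet (2022), smoothness $ds$ | no floor | $\alpha\le\min\{\frac12,\frac{s+r/d}{s+1}\}$ |
| **This paper** | no floor, $s\ge1$, $2\le r\le d/2$ | $\alpha=\nu+\Theta_s(\sqrt{r/d})$ |
| **This paper** | no floor, $s<\frac12$, $1\le r\le d/2$ | $\alpha=\nu+\Theta_s(r/d)$ |

The bound in the second row stays away from $\nu$ as $d\to\infty$.

### 1.1 Contributions

The lower bounds assume that the radius exceeds a threshold independent of $d$.

- **Lower bounds without a floor** (Theorem 1). Two hard families give explicit bounds, uniform in $\underline p\in[0,1/2]$. They apply to every estimator, including every diffusion sampler.
- **Inherited mixed smoothness** (Theorem 2). For $s\ge1$, we control high-order mixed differences of a density times a transport potential.
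- **An upper bound with a square-root gain** (Theorem 3). For $s\ge1$ and $2\le r\le d$, its gain matches that of Theorem 1 up to a factor depending only on $s$.
- **Exact dimension-free exponents** (Corollary 2). We find them for $\underline p=0$ and all $r\ge1$, and for every floor $\underline p=n^{-\beta}$ when $1<r\le2$.

## 2 Mixed-Smooth Model and Preliminaries

### 2.1 Setup and notation

We observe $n$ i.i.d. points from a density $f$ on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. Let $\rho$ be the geodesic distance, $W_r$ the corresponding Wasserstein distance, and $D=\operatorname{diam}(\mathbb T^d)^r$. We use the Fourier form of the $B^{s,\mathrm{mix}}_{2,2}$ norm,
$$\|f\|_{s,d}^2=\sum_{k\in\mathbb Z^d}\prod_{i=1}^d\langle k_i\rangle^{2s}|\widehat f(k)|^2,\qquad \langle k\rangle=(1+|k|^2)^{1/2}.$$
It is equivalent to the wavelet norm of Anonymous (2026). Fix $\overline p>1$. For $0\le\underline p\le1/2$, define
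$$\mathcal B_{\underline p}=\{f\text{ a density}:\ \underline p\le f\le\overline p,\ \|f\|_{s,d}\le R\},\qquad
\mathfrak R_n(\underline p)=\inf_{\widehat p}\sup_{f\in\mathcal B_{\underline p}}\mathbb E\,W_r(\widehat p,f).$$
Estimators are probability measures and may be randomized.

**The radius.** Fix a smooth density $p_*$ on $\mathbb T$ that vanishes on an open arc and satisfies $\max p_*<\overline p$. We assume throughout that
$$R\ge R_0(s,\overline p):=\|p_*\|_{s,1}+1 .$$
Some such condition is necessary. For $s>1/2$ and $R$ close to $1$, every member of the ball is bounded below.

Constants in $\lesssim$ and powers in $\operatorname{polylog}(n)$ may depend on $(s,d,r,R,\overline p)$, but not on $n$ or $\underline p$. Define the *transport gain* by
$$\mathfrak R_n(0)^r=n^{-(s+G_n)/(2s+1)},\qquad \underline G=\liminf_nG_n,\qquad\overline G=\limsup_nG_n .$$

### 2.2 Baseline upper bounds

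Standard transport inequalities give the following bounds (Appendix A).

**Proposition 1.** *Let $s>0$ and $r\ge1$. Up to factors $\operatorname{polylog}(n)$:*

*(i) $\mathfrak R_n(\underline p)^r\lesssim n^{-\nu}$;*

*(ii) $\mathfrak R_n(\underline p)^r\lesssim \underline p^{\,1-r}n^{-r\nu}$ if $\underline p>0$ and $1<r\le2$;*

*(iii) $\mathfrak R_n(0)^r\lesssim n^{-(s+r/d)/(2s+1)}$ if $r\le d/2$.*

## 3 Minimax Lower Bounds without a Floor

**Hard families.** Let $c$ be smooth and $1$-periodic, with $c(y)=y^2$ for $|y|\le1/4$. For even $m$, put
$$F_m(y)=\Big(\sum_{i=1}^dc(y_i)-\frac1{64}\Big)^m. \tag{1}$$
This function is nonnegative and, for $m\ge2$, vanishes to order $m$ on a sphere around every lattice point. Each monomial involves at most $m$ coordinates, so $h^{ms}F_m(\cdot/h)$ has bounded mixed norm. For $s<1/2$ there is a second option: cut thin coordinate slabs out of the uniform density. In both cases we perturb the masses of the resulting islands.

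**Theorem 1 (Minimax lower bounds).** *Let $s>0$, $r\ge1$ and $R\ge R_0$. For all large $n$, uniformly in $\underline p\in[0,1/2]$,*
$$\mathfrak R_n(\underline p)^r\gtrsim h^{ds}\,w^r\,\min\{1,h^{ds}/\underline p\}^{r-1} \tag{2}$$
*in each of the following cases, the minimum being $1$ when $\underline p=0$.*

*(i) For any even integer $0\le m\le d$: $\quad h=n^{-1/(d+(2d-m)s)}$ and $w=h^{1+(d-m)s/(m+1)}$.*

*(ii) For $s<1/2$: $\quad h=n^{-1/(d+2ds)}$ and $w=h^{1/(1-2s)}$.*

*Proof sketch.* As in the balanced-block packing of Anonymous (2026), we add bumps of width $h$ and height $h^{ds}$. On a background of height $\epsilon$, their signs cannot be recovered when $nh^{d+2ds}\lesssim\epsilon$. A wrong sign forces mass across the moat around an island. In (i), $\epsilon=h^{ms}$, and moats of width $w$ have total mass of order $h^{ms}(w/h)^{m+1}=h^{ds}$. This is too little to shorten the crossing by more than a constant factor. In (ii), $\epsilon=1$ and the moats are empty. Appendix B gives the proof.

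**An example.** Take $s=1$, $r=2$ and $m=8$. Then $\mathfrak R_n(0)^2\gtrsim n^{-(11d+2)/(27d-72)}$. For every $d\ge16$, this is polynomially larger than the earlier bound $n^{-1/2}$.

## 4 From Transport Potentials to Mixed Smoothness

This section is deterministic. It limits how well any mixed-smooth density with $s\ge1$ can separate its islands. Proofs are in Appendix C.

### 4.1 Flat potentials

Let $q$ be a density. Call $u:\mathbb T^d\to[0,D]$ *$\zeta$-flat for $q$* if there is a function $\eta\ge0$ with
$$|u(z)-u(x)|\le\eta(x)+2^{r-1}\rho(x,z)^r\quad\text{for all }x,z,\qquad\int q\eta\le\zeta. \tag{3}$$

**Lemma 1.** *For any densities $f,g,q$, there is a $\zeta$-flat function $u$ for $q$ such that*
$$W_r(f,g)^r\le\int u\,(f-g),\qquad\zeta=D\big(\|f-g\|_1+\|g-q\|_1\big).$$

The function $u$ lies between the two Kantorovich potentials, in the manner of Lasry & Lions (1986). Bounding transport errors through the complexity of potentials is also established practice (Manole & Niles-Weed, 2024). The new step is to approximate the product $qu$.

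### 4.2 The product inherits mixed differences

Write $\Delta_i^tU(x)=U(x+te_i)-U(x)$.

**Theorem 2 (Inherited mixed smoothness).** *Let $s\ge1$, $r>1$ and $q\in\mathcal B_0$, and let $u$ be $\zeta$-flat for $q$. Let $S\subseteq\{1,\dots,d\}$ with $|S|\le m$. Let $\ell\in(0,1]$, and let $t_i\in(0,1]$, $i\in S$, be integer multiples of $\ell$. Then*
$$\Big\|\prod_{i\in S}\Delta_i^{t_i}(qu)\Big\|_1\lesssim\prod_{i\in S}t_i+\ell^{r-1}+\zeta\ell^{-m}. \tag{4}$$

At scale $\ell$, the slope of $u$ is $O(\ell^{r-1})$ near almost all the mass of $q$. Difference quotients therefore pass through $u$ and fall on $q$. Each one magnifies the exceptional mass by $1/\ell$, which limits how many can be taken.

## 5 Sparse-Grid Approximation of Potentials and the Upper Bound

### 5.1 A ratio class for potentials

Let $E_J$ denote averaging over dyadic cubes of side $2^{-J}$. Index tensor Haar blocks by $j\in\{-1,0,1,\dots\}^d$, where $j_i=-1$ means a constant factor, and put $|j|_+=\sum_i\max(j_i,0)$. Let $V_{L,J}$ be the span of the blocks with $|j|_+\le L$ and $\max_ij_i<J$. Its dimension is $O(2^LL^{d-1})$. Define
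$$\mathcal G(q)=\{\operatorname{clip}_{[0,D]}(v/E_Jq):v\in V_{L,J}\},$$
with the ratio set to zero where $E_Jq=0$.

**Lemma 2.** *Let $s\ge1$, $r>1$ and $q\in\mathcal B_0$, and let $u$ be $\zeta$-flat for $q$. For integers $L,J\ge1$ and $1\le m\le d$, put $\ell=2^{-J}$. Then some $\xi\in\mathcal G(q)$ satisfies*
$$\int q\,|u-\xi|\lesssim J^d\big(2^{-mL/d}+\ell^{r-1}+\zeta\ell^{-m}\big). \tag{5}$$

### 5.2 The estimator

We use a minimum-distance estimator in the sense of Yatracos (1985). The first half of the sample gives a pilot $q\in\mathcal B_0$ for which $q+\epsilon$ is close to $f+\epsilon$ in Hellinger distance. Let $\mu_n$ be the empirical measure of the second half. Among densities $g$ with $\|g-q\|_1<2\zeta$, we minimize, to within $1/n$,
$$\mathcal L(g)=\sup_{\xi\in\mathcal G(q)}\Big|\int\xi g-\int\xi\,d\mu_n\Big|+\sup_{|\psi|\le D,\ \int q|\psi|\le\epsilon}\Big|\int\psi\,(g-q)\Big|. \tag{6}$$
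Appendix D specifies $\epsilon,\zeta,L,J$.

### 5.3 Upper bound and sharp orders

**Theorem 3 (Upper bound).** *Let $s\ge1$ and $1+1/d\le r\le d$, and put $\vartheta=\sqrt{(r-1)/d}$. The estimator $\widehat p$ defined by (6) satisfies*
$$\sup_{f\in\mathcal B_0}\mathbb E\,W_r(\widehat p,f)^r\lesssim n^{-(s+\vartheta/40)/(2s+1)}\operatorname{polylog}(n).$$

*Proof sketch.* Take $2^L$ and $1/\zeta$ to be fixed powers of $n$. The first term of (5) then has an exponent of order $m/d$. After optimizing $\ell$, the other two have exponents of order $(r-1)/(m+r-1)$. These balance at $m\asymp\sqrt{(r-1)d}$, the same scale as in the lower bound when $r\ge2$.

**Corollary 1 (Order of the gain).** *Let $R\ge R_0$.*

*(i) If $s\ge1$ and $1+1/d\le r\le d$, then*
$$\tfrac1{40}\sqrt{(r-1)/d}\le\underline G\le\overline G\le(2+5s)\sqrt{r/d}.$$

*(ii) If $s<1/2$ and $1\le r\le d/2$, then*
$$\frac rd\le\underline G\le\overline G\le\frac{r}{(1-2s)d}.$$

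*(iii) For every $s>0$ and $1\le r\le d/2$, we have $r/d\le\underline G\le\overline G\le(2+5s)\sqrt{r/d}$.*

*Proof.* The lower estimates are Theorem 3 and Proposition 1(iii). The upper estimate in (ii) is Theorem 1(ii). For even $m\le d$, Theorem 1(i) gives
$$\overline G\le\frac{2s+1}{d+(2d-m)s}\Big(r+\frac{rs(d-m)}{m+1}+\frac{ms^2}{2s+1}\Big)\le\frac{2r}d+\frac{2rs}{m+1}+\frac{ms}d .$$
Take the largest even $m\le\sqrt{rd}$. Then $m+1\ge\sqrt{rd}/2$, and the claim follows. □

**Corollary 2 (Exact dimension-free exponents).** *Fix $s>0$, $r\ge1$ and $R\ge R_0$. Consider the lower and upper limits of $-\log\mathfrak R_n(\underline p)/\log n$ as $n\to\infty$. As $d\to\infty$, both converge to*
$$\frac\nu r\quad\text{if }\underline p=0,\qquad\qquad\frac{\nu+(r-1)(\nu-\beta)_+}{r}\quad\text{if }\underline p=n^{-\beta},\ \beta>0,\ 1<r\le2 .$$
*These exponents are attainable, up to logarithms, in every dimension.*

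*Proof.* Attainability is Proposition 1(i) and (ii). With $m$ as in the previous proof, the quantities in (2) are $h^{ds}=n^{-\nu-O(d^{-1/2})}$ and $w=n^{-O(d^{-1/2})}$. □

## 6 Discussion and Limitations

**Consequences for diffusion models.** No score class or training method can beat Theorem 1. In particular, a $W_2$ version of the dimension-free guarantee of Anonymous (2026) must either depend on the floor or give up half of its exponent. By Corollary 2, a floor below $n^{-\nu}$ gives no dimension-free improvement.

**Realization by a sampler.** The upper bounds without a floor can be attained by a reverse diffusion. With $K_t$ the periodic heat kernel, use the plug-in score $\nabla\log(\widehat p*K_t)$. Start from the uniform law at $t=\log n$ and stop at $t=1/n$. Initialization and stopping contribute $O(n^{-2\pi^2}+n^{-r/2})$ to $W_r^r$. We make no such claim for least-squares score matching, and we do not claim that (6) can be minimized efficiently.

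**What is not determined.** Corollary 1 gives the order of the gain, but not its exact value at fixed $d$. For $1/2\le s<1$, its order is only bracketed between $r/d$ and $\sqrt{r/d}$. In that range indicators no longer belong to the class, while Theorem 2 needs a full mixed derivative. In every limit, $n$ tends to infinity before $d$.

## 7 Conclusion

Over large mixed Besov balls without a floor, the elementary inequality $W_r^r\lesssim\mathrm{TV}$ already gives the best dimension-free exponent. For $s\ge1$ and $2\le r\le d$, the possible improvement has order $\sqrt{r/d}$. Both the hard densities and the estimator arrive at this order through interactions of about $\sqrt{rd}$ coordinates.

## REPRODUCIBILITY STATEMENT

The results are theoretical. The appendices contain the proofs and state the published results that they use.

## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system and has not been independently checked.

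# APPENDIX

## A BASELINE BOUNDS: PROOF OF PROPOSITION 1

The hyperbolic cross $\Gamma_M=\{k:\prod_i\langle k_i\rangle\le M\}$, $M\ge2$, has $O(M\log^{d-1}M)$ elements. Its Fourier projector satisfies
$$\|f-\Pi_Mf\|_2\le RM^{-s}\qquad(f\in\mathcal B_0). \tag{7}$$
Each empirical Fourier coefficient has variance at most $1/n$. Take $M=n^{1/(2s+1)}$, and project the series estimator in $L^2$ onto the closed convex set $\mathcal B_{\underline p}$. The result $\widetilde p$ satisfies
$$\mathbb E\|\widetilde p-f\|_2^2\lesssim n^{-2\nu}\operatorname{polylog}(n).$$

(i) Use $W_r^r\le D\,\mathrm{TV}$.

(ii) For densities $f,g\ge\underline p$, the Benamou–Brenier formula along the linear interpolation gives
$$W_r(f,g)\le\underline p^{-(1-1/r)}\|\nabla\Delta^{-1}(f-g)\|_r$$
(see Peyre, 2018; Niles-Weed & Berthet, 2022). For $r\le2$, the last norm is at most $\|f-g\|_2$.

(iii) The dyadic coupling bound (Fournier & Guillin, 2015; Weed & Bach, 2019) states that
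$$W_r(f,g)^r\lesssim\sum_{j\ge1}2^{-jr}\|E_j(f-g)\|_1 .$$
Let $\mu_n$ be the empirical measure and $2^{Jd}\asymp n^{1/(2s+1)}$. Choose a density $g$ minimizing, to within $1/n$,
$$A(g)=\sum_{j=1}^J2^{-jr}\|E_j(g-\mu_n)\|_1+2^{-Jr}\|g-\widetilde p\|_1 .$$
Then $W_r(f,g)^r\lesssim A(f)+A(g)\le2A(f)+1/n$. We have $\mathbb E\|E_j(f-\mu_n)\|_1\le2^{jd/2}n^{-1/2}$. Since $r\le d/2$, it follows that $\mathbb EA(f)\lesssim2^{-Jr}n^{-\nu}\operatorname{polylog}(n)$. □

## B LOWER BOUND DETAILS

### B.1 Islands and moats

**Lemma 3.** *Fix $c_0>0$. Let $h$ be sufficiently small, $w>0$, $\epsilon\ge h^{ds}$ and $nh^{d+2ds}\le\epsilon$. Let $p_\circ$ be a density with $\|p_\circ\|_{s,d}\le R-c_0$ and $p_\circ\le\overline p-c_0$. Suppose there are at least $c_0h^{-d}$ compact sets $I_k$ such that:*

*(a) each $I_k$ contains a ball of radius $h/16$ on which $p_\circ\ge c_0\epsilon$;*

*(b) the open $w$-neighborhoods of the $I_k$ are disjoint;*

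*(c) the moat $O=\{x:0<\rho(x,\bigcup_kI_k)<w\}$ satisfies $\int_Op_\circ\le h^{ds}/c_0$.*

*Then (2) holds, with a constant that may also depend on $c_0$.*

*Proof.* **Feasible perturbations.** Fix a smooth $g\ge0$ with integral one, supported in the ball of radius $1/16$. Put $g_k(x)=g((x-x_k)/h)$, where $x_k$ is the center of the ball in (a). Form $K\asymp h^{-d}$ pairs of islands. For $\theta\in\{\pm1\}^K$, set
$$p_\theta=\underline p+(1-\underline p)p_\circ+c_1h^{ds}\sum_{k=1}^K\theta_k(g_{2k-1}-g_{2k}).$$
This function has integral one.

The bumps have disjoint supports, so the sum has isotropic $H^a$ norm $O(h^{-a})$ for every integer $a\ge0$. By interpolation, the same holds for $a=ds$. Since $\prod_i\langle k_i\rangle^s\le\langle k\rangle^{ds}$, the perturbation has mixed norm $O(c_1)$. Its sup norm is $O(c_1h^{ds})$.

Mixing $p_\circ$ with the uniform density increases neither its norm nor its maximum. For a small constant $c_1$, we therefore have $p_\theta\in\mathcal B_{\underline p}$, with $p_\theta\ge c_0\epsilon/4$ on the balls.

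**KL control.** Bounding KL by $\chi^2$ gives
$$n\,\mathrm{KL}(p_\theta\|p_{\theta'})\lesssim c_1^2nh^{2ds}/\epsilon\lesssim c_1^2K. \tag{8}$$

**Separation.** Suppose that $\theta$ and $\theta'$ differ in at least $K/8$ places. Put $u_k=(w-\rho(\cdot,I_k))_+$ and
$$u=\sum_{k=1}^K\frac{\theta_k-\theta_k'}2\,(u_{2k-1}-u_{2k}).$$
Then $\int u\,(p_\theta-p_{\theta'})\gtrsim c_1h^{ds}w$. By (b), $u$ is $1$-Lipschitz, and outside $O$ it takes only the values $0$ and $\pm w$. Two points outside $O$ with different values are therefore at distance at least $w$. Hence, for all $x,y$,
$$|u(x)-u(y)|\le w^{1-r}\rho(x,y)^r+\rho(x,y)\big(\mathbf 1_O(x)+\mathbf 1_O(y)\big).$$
Both densities give $O$ mass at most $\underline p+h^{ds}/c_0$. Integrate against an optimal coupling and apply Hölder's inequality. With $W=W_r(p_\theta,p_{\theta'})$, this gives
$$c_1h^{ds}w\lesssim w^{1-r}W^r+W\,(\underline p+h^{ds})^{1-1/r}.$$
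One of the two terms on the right is at least half of their sum. In either case, $W^r$ is at least a constant times the right side of (2).

**Conclusion.** The Varshamov–Gilbert lemma gives at least $2^{K/8}$ sign vectors at pairwise Hamming distance at least $K/8$. For small $c_1$, (8) and Fano's inequality prove the claim (Tsybakov, 2009, Chapter 2). □

### B.2 Proof of Theorem 1(i)

Round $h$ down so that $1/h$ is an integer, which changes only constants. Put $\epsilon=h^{ms}$. Then $\epsilon\ge h^{ds}$ and $nh^{d+2ds}\le\epsilon$. Define
$$p_\circ(x)=(1-c_2\epsilon)\,p_*(x_1)+c_2\epsilon\,\frac{F_m(x/h)}{\int_{\mathbb T^d}F_m}.$$

Expanding (1) writes $F_m(x/h)$ as a fixed linear combination of products $\prod_ic(x_i/h)^{a_i}$ with $\sum_ia_i\le m$. The mixed norm of a tensor product is the product of the one-dimensional norms. At most $m$ factors are nonconstant, and each has $H^s(\mathbb T)$ norm $O(h^{-s})$. Thus $\|F_m(\cdot/h)\|_{s,d}\lesssim h^{-ms}$. A small constant $c_2$ now gives the norm and envelope conditions of Lemma 3.

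Consider the grid points $x_k\in h\mathbb Z^d$ whose ball of radius $h/4$ lies in the slab where $p_*(x_1)=0$. There are $\asymp h^{-d}$ of them. On each such ball, $p_\circ$ is a constant multiple of
$$\epsilon\,\big(|x-x_k|^2/h^2-1/64\big)^m .$$
Let $I_k$ be the closed ball of radius $h/8$ about $x_k$. Condition (a) follows.

Put $\gamma=h^{(d-m)s/(m+1)}\le1$ and use the moat width $\gamma h/8$. Condition (b) holds. The moat has volume $O(\gamma)$, and $p_\circ\lesssim\epsilon\gamma^m$ on it. Its mass is therefore $O(\epsilon\gamma^{m+1})=O(h^{ds})$, which is (c). Lemma 3 applies. □

### B.3 Proof of Theorem 1(ii)

Again take $1/h$ to be an integer. Put $w=c_2h^{1/(1-2s)}$ with $c_2\le1/4$. Let $Z\subset\mathbb T$ be the open $w$-neighborhood of $h\mathbb Z$, and define
$$p_\circ(x)=\prod_{i=1}^d\frac{1-\mathbf 1_Z(x_i)}{1-|Z|}.$$
We estimate the norm as for the stripes in Anonymous (2026, Appendix N). We have $\|\mathbf 1_Z(\cdot+t)-\mathbf 1_Z\|_2^2\le4h^{-1}\min(|t|,w)$. The difference characterization of $H^s$ then gives
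$$\|\mathbf 1_Z\|_{s,1}^2\lesssim|Z|+h^{-1}\int_0^{1/2}\min(t,w)\,t^{-1-2s}\,dt\lesssim h^{-1}w^{1-2s}=c_2^{1-2s}.$$
So both $\|p_\circ\|_{s,d}$ and $\|p_\circ\|_\infty$ tend to one as $c_2\to0$, uniformly in $h$.

The support of $p_\circ$ consists of $h^{-d}$ closed cubes of side at least $h/2$, at mutual distance at least $2w$. Their moats have zero mass. Lemma 3 applies with $\epsilon=1$. □

## C FLAT POTENTIALS: FULL PROOFS

### C.1 Proof of Lemma 1

Kantorovich duality (Villani, 2009, Theorem 5.10) gives continuous functions $\phi,\chi$ with
$$W_r(f,g)^r=\int\phi f-\int\chi g,$$
$$\phi(x)=\min_y\{\chi(y)+\rho(x,y)^r\},\qquad\chi(y)=\max_x\{\phi(x)-\rho(x,y)^r\}.$$
These formulas imply that $\phi\le\chi\le\max\phi$ and that $\phi$ oscillates by at most $D$. After adding a constant, $0\le\phi\le\chi\le D$. Put
$$\eta=\chi-\phi,\qquad u(z)=\max_y\{\phi(y)-2^{r-1}\rho(y,z)^r\}.$$
For all $x,y,z$,
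$$\phi(y)\le\chi(x)+\rho(x,y)^r\le\chi(x)+2^{r-1}\rho(x,z)^r+2^{r-1}\rho(y,z)^r.$$
Consequently
$$\phi(x)-2^{r-1}\rho(x,z)^r\le u(z)\le\chi(x)+2^{r-1}\rho(x,z)^r .$$
Taking $z=x$ gives $\phi\le u\le\chi$. This yields both the pointwise inequality in (3) and $W_r(f,g)^r\le\int u(f-g)$. Finally,
$$\int\eta g=\int\phi\,(f-g)-W_r(f,g)^r\le D\|f-g\|_1,$$
and replacing $g$ by $q$ on the left costs at most $D\|g-q\|_1$. □

### C.2 Proof of Theorem 2

Put $\delta_i=\ell^{-1}\Delta_i^\ell$ and $\delta_A=\prod_{i\in A}\delta_i$. The Fourier multiplier of $\delta_i$ has modulus at most $2\pi|k_i|$. Since $s\ge1$,
$$\|\delta_Aq\|_1\le(2\pi)^dR. \tag{9}$$
With $e_B=\sum_{i\in B}e_i$, we also have the pointwise bound
$$|\delta_Aq(x)|\le\ell^{-|A|}\sum_{B\subseteq A}q(x+\ell e_B). \tag{10}$$

Let $A\subsetneq S$ and $i\in S\setminus A$. The discrete product rule gives
$$\delta_i(u\,\delta_Aq)=u\,\delta_{A\cup\{i\}}q+\mathcal E_{A,i},\qquad
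\|\mathcal E_{A,i}\|_1=\frac1\ell\int|u(x)-u(x-\ell e_i)|\,|\delta_Aq(x)|\,dx .$$
Apply (3) twice with base point $x+\ell e_B$, and minimize over $B$. This gives
$$|u(x)-u(x-\ell e_i)|\le C\ell^r+2\min_{B\subseteq A}\eta(x+\ell e_B).$$
For the first term, use (9). For the second, use (10), bounding the minimum in each summand by its value at the same $B$. Since $|A|+1\le m$,
$$\|\mathcal E_{A,i}\|_1\lesssim\ell^{r-1}+\ell^{-|A|-1}\int q\eta\le\ell^{r-1}+\zeta\ell^{-m}. \tag{11}$$

Because $t_i/\ell$ is an integer, $\Delta_i^{t_i}=t_iT_i\delta_i$, where $T_i$ is an average of translations. The operator $T_i$ commutes with all differences and is a contraction on $L^1$. Define
$$N_A=\Big\|\prod_{k\in S\setminus A}\Delta_k^{t_k}(u\,\delta_Aq)\Big\|_1 .$$
The product rule gives $N_A\le t_iN_{A\cup\{i\}}+2^d\|\mathcal E_{A,i}\|_1$. Also $N_S\lesssim1$ by (9). Iterating from $A=\emptyset$ and using (11) proves (4). □

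### C.3 Proof of Lemma 2

Let $Q_j$ be the projector onto Haar block $j$, and put $U=qu$. In one dimension, every block projector is an $L^1$ contraction. At level $a\ge0$, its value on a dyadic interval is $\pm\frac12$ times the average of $\Delta^{2^{-a-1}}U$ over the left half. It is therefore an $L^1$ contraction applied to that difference. Tensorizing gives
$$\|Q_jU\|_1\le\Big\|\prod_{i\in S}\Delta_i^{2^{-j_i-1}}U\Big\|_1\qquad\text{for every }S\subseteq\{i:j_i\ge0\}.$$

Let $S$ index the $m$ largest nonnegative entries of $j$, or all of them if there are fewer. Then $\sum_{i\in S}j_i\ge m|j|_+/d$. If $\max_ij_i<J$, the steps are multiples of $\ell$, and Theorem 2 yields
$$\|Q_jU\|_1\lesssim2^{-m|j|_+/d}+\ell^{r-1}+\zeta\ell^{-m}.$$
The function $E_JU$ is the sum of these $(J+1)^d$ blocks. Let $v\in V_{L,J}$ retain those with $|j|_+\le L$. Then $\|E_JU-v\|_1$ is at most a constant times the right side of (5).

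On each dyadic cube of side $\ell$ with positive $q$-mass, $\overline u=E_JU/E_Jq$ is a weighted average of values of $u$ in that cube. By (3),
$$\int q\,|u-\overline u|\lesssim\zeta+\ell^r .$$
Put $\xi=\operatorname{clip}_{[0,D]}(v/E_Jq)$. Both $\xi$ and $\overline u$ are constant on cubes, and $\overline u\in[0,D]$. Hence
$$\int q\,|\overline u-\xi|=\int(E_Jq)\,|\overline u-\xi|\le\|E_JU-v\|_1 .$$
Adding the two bounds proves (5). □

## D PROOF OF THEOREM 3

We may assume that each half of the sample has size $n$ and that $n$ is large. Set
$$\epsilon=n^{-\vartheta/(40s)},\qquad\zeta=n^{-1/12},\qquad b=(\epsilon/n)^\nu=n^{-(s+\vartheta/40)/(2s+1)},$$
$$m=\lceil\vartheta d\rceil,\qquad2^L\asymp n^{1/(4s+2)},\qquad\ell=2^{-J}\asymp\zeta^{1/(m+r-1)}.$$
The assumptions give $1/d\le\vartheta\le1$, so $\vartheta d\le m\le\min(d,2\vartheta d)$. Since $s\ge1$, we also have
$$b\le n^{-1/3}\le\epsilon\zeta^2. \tag{12}$$

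### D.1 The pilot

We use the following consequence of robust Hellinger testing (Birgé, 2006). For any finite family $\mathcal M$ of densities, there is an estimator $\widehat g\in\mathcal M$ such that, under every sampling density $p$,
$$\mathbb E\|\sqrt{\widehat g}-\sqrt p\|_2^2\le C\Big(\min_{g\in\mathcal M}\|\sqrt g-\sqrt p\|_2^2+\frac{1+\log|\mathcal M|}n\Big),$$
where $C$ is universal.

By (7) with $M=b^{-1/s}$ and a volume bound, $\mathcal B_0$ contains an $O(b)$-net $\mathcal N$ in $L^2$ with $\log|\mathcal N|\lesssim b^{-1/s}\log^dn$. Replace each observation of the first half, independently with probability $\epsilon/(1+\epsilon)$, by a uniform point. The new sample has density $(f+\epsilon)/(1+\epsilon)$.

Apply the selection result to $\{(g+\epsilon)/(1+\epsilon):g\in\mathcal N\}$, and let $q\in\mathcal N$ be the selected element. Put $X=\sqrt{f+\epsilon}-\sqrt{q+\epsilon}$ and $H=\|X\|_2$. The approximation term is $O(b^2/\epsilon)$, and $b^{-1/s}/n=b^2/\epsilon$. Thus
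$$\mathbb EH^2\lesssim(b^2/\epsilon)\log^dn. \tag{13}$$

Since $f-q=X^2+2X\sqrt{q+\epsilon}$, every bounded $\psi$ satisfies
$$\int|\psi|\,|f-q|\le\|\psi\|_\infty H^2+2H\Big(\int\psi^2(q+\epsilon)\Big)^{1/2}. \tag{14}$$
Taking $\psi=1$ gives $\|f-q\|_1\lesssim H$. Let $\Omega=\{\|f-q\|_1\le\zeta\}$. By (12), (13) and Markov's inequality,
$$\mathbb P(\Omega^c)\lesssim b\log^dn .$$

### D.2 The criterion at the truth

By (14), the second supremum in $\mathcal L(f)$ is $O(H^2+H\sqrt\epsilon)$. By (12) and (13), its expectation is $O(b\log^dn)$.

Condition on $q$. The class $\mathcal G(q)$ is a fixed bounded monotone transform of a linear space of dimension at most $\dim V_{L,J}$. Its VC-subgraph index is therefore $O(\dim V_{L,J})$. For a uniformly bounded class of index $V$, the expected supremum of the empirical error is $O(\sqrt{V/n})$ (van der Vaart & Wellner, 1996, Sections 2.6 and 2.14). The first supremum in $\mathcal L(f)$ thus has expectation at most a constant times
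$$\sqrt{2^LL^{d-1}/n}\lesssim n^{-(s+1/4)/(2s+1)}\operatorname{polylog}(n).$$
Together these bounds give $\mathbb E\mathcal L(f)\lesssim b\operatorname{polylog}(n)$.

### D.3 From the criterion to $W_r$

The criterion is continuous in $L^1$, so $\widehat p$ can be chosen measurably from a countable dense set of densities. On $\Omega$, the density $f$ is feasible, and hence $\mathcal L(\widehat p)\le\mathcal L(f)+1/n$.

On the same event, Lemma 1 provides a function $u$ that is $5D\zeta$-flat for $q$ and satisfies $W_r(f,\widehat p)^r\le\int u(f-\widehat p)$. Since
$$\frac{r-1}{m+r-1}\ge\frac{\vartheta^2d}{2\vartheta d+\vartheta^2d}\ge\frac\vartheta3,$$
Lemma 2 gives $\xi\in\mathcal G(q)$ with
$$\int q\,|u-\xi|\le C\log^dn\,\big(n^{-\vartheta/(4s+2)}+n^{-\vartheta/36}\big)\le\epsilon .$$
The last inequality holds for large $n$ because $40s>\max(4s+2,36)$.

The function $\psi=u-\xi$ is therefore admissible in (6). On $\Omega$,
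$$W_r(f,\widehat p)^r\le\int\xi\,(f-\widehat p)+\int\psi\,(f-\widehat p)\le\mathcal L(f)+\mathcal L(\widehat p)\le2\mathcal L(f)+\frac1n .$$
Off $\Omega$, we use $W_r^r\le D$. Taking expectations gives $\mathbb E\,W_r(f,\widehat p)^r\lesssim b\operatorname{polylog}(n)$, uniformly over $f\in\mathcal B_0$. □
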